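# Subquadratic Decentralized Nonsmooth Optimization on Compact Submanifolds with Nearly Optimal Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider agents that minimize an average of smooth losses and convex Lipschitz regularizers over a compact submanifold of dimension $m$. Dynamic smoothing reaches generalized $\varepsilon$-stationarity in $O(\varepsilon^{-3})$ projections and communication rounds, and methods with stronger local oracles need $O(\varepsilon^{-2})$ rounds. We give a method whose expected numbers of projections and rounds are $O(\varepsilon^{-2m/(m+4)})$. The exponent is below two on every compact submanifold. The method always returns a generalized $\varepsilon$-stationary point in exact consensus, sends messages of logarithmic length, and allows agent-specific regularizers at a logarithmic cost. We also prove a lower bound for arbitrary randomized protocols in which each agent knows its whole objective and has unlimited computing power. It shows that our exponent is optimal up to an additive $O(m^{-2}\log m)$ on spheres. The same holds on every compact submanifold if the output may not be worse than the initial point.

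## 1 Introduction

A network of $n$ agents seeks a stationary point of

$$\min_{x\in\mathcal M}\ F(x):=\frac1n\sum_{i=1}^n\big(f_i(x)+h_i(x)\big).\tag{1.1}$$

Here $\mathcal M\subset\mathbb R^D$ is a compact submanifold of dimension $m$, the losses $f_i$ are smooth, and the regularizers $h_i$ are convex. Sparse principal component analysis over distributed data is a standard example.

For a common regularizer, Anonymous (2026) proved that the smoothing method DSPGT needs $O(\varepsilon^{-3})$ projections and communication rounds, with constants depending on the problem, manifold, and network. DR-ProxGT needs $O(\varepsilon^{-2})$ iterations but solves a tangent-space proximal problem in each (Wang et al., 2025). The familiar $\Omega(\varepsilon^{-2})$ barrier requires the dimension to grow as $\varepsilon$ decreases (Carmon et al., 2020), and it counts oracle calls rather than messages. How much communication does (1.1) require on a fixed manifold?

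Our contributions are:

- We develop a sample–fill–descend method, SFD, that needs $O(\varepsilon^{-2m/(m+4)})$ projections, gradients, and rounds in expectation. It has the regularity assumptions of DSPGT and uses function values in addition to gradients, proximal maps, and projections. To our knowledge, this is the first exponent below two for (1.1).
- We remove the requirement of a common regularizer, at the price of a factor $\log(1/\varepsilon)$ in the rounds.
- We prove a communication lower bound with no restriction on local computation or on the content of messages. The optimal exponent is therefore $2-\Theta(1/m)$ on every compact submanifold of large dimension. On spheres, or under a descent requirement, it is $2-8/m+O(m^{-2}\log m)$.

## 2 Related work and oracle context

**Nonsmooth manifold optimization.** Centralized smoothing has complexity $O(\varepsilon^{-3})$ (Beck & Rosset, 2023). ManPG reaches $O(\varepsilon^{-2})$ iterations by solving convex tangent models (Chen et al., 2020), and our local model is a smoothed trust-region version of theirs. Decentralized proximal methods include DR-ProxGT and the EXTRA variant of Xiong et al. (2026). Si et al. (2026) obtain a centralized single-loop $O(\varepsilon^{-2})$ bound under a compatibility condition between the regularizer and the manifold.

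**Stationarity in fixed dimension.** For one smooth function on a cube, Vavasis (1993) combined a coarse search with fine descent and obtained the query exponent $2m/(m+2)$. Bubeck & Mikulincer (2020) reduced it to $2(m-1)/(m+1)$, and Hollender & Zampetakis (2023) settled dimension two. The recent preprint arXiv:2612.42959 studies deterministic cuts and the benefit of randomization in this setting. SFD combines the two scales of Vavasis with the random warm start of Aldous (1983). We claim no novelty for the query complexity of smooth centralized problems.

**Communication lower bounds.** A query bound does not limit agents that know their objectives completely. Communication bounds are known for discrete local search (Babichenko et al., 2019) and for equilibria of potential games (Babichenko & Rubinstein, 2020). Our proof resamples the tail of a hidden path, following Aaronson (2006), and reserves some coordinates for a clock, following Zhang (2009). It passes to communication through a form of the adversary lifting theorem of Anshu et al. (2021), with the gadget of Göös & Pitassi (2018). The new part is a multiscale smooth objective that can be split between two agents without creating stationary points, using only $O(\log m)$ extra coordinates.

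## 3 SFD: smoothed tangent models and sublevel search

### 3.1 Geometry, network, and generalized stationarity

Write $\mathcal P_{\mathcal M}$ for nearest-point projection, $\mathcal P_x$ for the orthogonal projector onto $T_x\mathcal M$, and $\bar f=n^{-1}\sum_i f_i$.

**Assumption 3.1.** The set $\mathcal M$ is a compact $C^3$ embedded submanifold without boundary, of dimension $m\ge1$. Each $\nabla f_i$ is $L_f$-Lipschitz on $\operatorname{conv}\mathcal M$ and has norm at most $L_G$ on $\mathcal M$. Each $h_i:\mathbb R^D\to\mathbb R$ is convex and $G_h$-Lipschitz. The network is static, undirected, and connected, with diameter $\tau$. The agents share a point $x_0\in\mathcal M$ and a random seed.

**Definition 3.2.** A point $x\in\mathcal M$ is *generalized $\varepsilon$-stationary* if there are $y_i\in\mathbb R^D$ and $z_i\in\partial h_i(y_i)$ with

$$\max_i\|y_i-x\|\le\varepsilon,\qquad \Big\|\mathcal P_x\Big(\nabla\bar f(x)+\frac1n\sum_i z_i\Big)\Big\|\le\varepsilon .$$

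For a common regularizer we require the pairs $(y_i,z_i)$ to coincide. This gives the criterion of Anonymous (2026) with zero consensus error.

Normalize $f_i(x_0)=h_i(x_0)=0$ and fix a small $\delta>0$. To average bounded vectors, the agents round each entry to a multiple of $\delta^2$, add the results along a breadth-first spanning tree, and broadcast the sum. This takes at most $2\tau$ rounds with messages of $O(\log(n/\delta))$ bits, and every agent receives the same result. Let $\tilde F(x)$ be the value of $F(x)$ computed in this way, so that $|\tilde F-F|\le\delta^2$.

### 3.2 Smoothed tangent probes

Let $h_{i,\mu}$ be the Moreau envelope of $h_i$ with parameter $\mu=\delta^2$. For $x\in\mathcal M$ define the convex function

$$Q_x(d)=\bar f(x)+\langle\nabla\bar f(x),d\rangle+\frac1n\sum_i h_{i,\mu}(x+d),\qquad d\in T_x\mathcal M .$$

A *probe of radius $\rho$* uses the ellipsoid method to find an $O(\delta^2)$-minimizer $\hat d$ of $Q_x$ on $\{\|d\|\le\rho\}$. It returns $S_\rho(x)=\mathcal P_{\mathcal M}(x+\hat d)$ and $\tilde F(S_\rho(x))$.

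**Lemma 3.3.** *There are $\ell,\rho_0>0$ such that, for $\delta\le\rho\le\rho_0$:*

1. *$\|S_\rho(x)-x\|\le2\rho$, and $\tilde F(S_\rho(x))\le\tilde F(y)+\ell\rho^2$ for all $y\in\mathcal M$ with $\|y-x\|\le\rho$.*
2. *If $\tilde F(S_\delta(x))>\tilde F(x)-3\delta^2$, then $x$ is generalized $\ell\delta$-stationary.*
3. *A probe costs each agent $O(1)$ projections and evaluations of $f_i,\nabla f_i$, and $O(\log(1/\delta))$ evaluations of $h_i$ and its proximal map. It uses $O(1)$ averages for a common regularizer and $O(\log(1/\delta))$ averages otherwise.*

Evaluating the nonsmooth function $F$ on a net of spacing $\rho$ leaves an error of order $\rho$. Part 1 reduces that error to order $\rho^2$.

### 3.3 The algorithm

Fix a coarse scale $w\ge\delta$. A *label* is a point $g\in(w/\sqrt D)\mathbb Z^D$ within distance $w/2$ of $\mathcal M$. Two labels are *adjacent* if their distance is at most $3w$. Set

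$$p(g)=S_w(\mathcal P_{\mathcal M}g),\qquad \operatorname{val}(g)=\tilde F(p(g)).$$

For $x\in\mathcal M$, a nearest lattice point $g(x)$ lies within $w/2$ of $x$ and is therefore a label.

All agents hold the same iterate $x$. To *offer* $y$ is to replace $x$ by $y$ if $\tilde F(y)\le\tilde F(x)-3\delta^2$. A *step* offers $S_\delta(x)$. If a step is rejected, the algorithm stops and returns $x$.

**Algorithm 1 (SFD).** Set $\delta=\varepsilon/\ell$, $w=\delta^{4/(m+4)}$, and $x=x_0$.

1. **Sample.** Draw $\lceil w^{-m/2}\rceil$ independent uniform points from a fixed open ball containing $\mathcal M$ and project them onto $\mathcal M$. Evaluate all labels within $2w$ of a projected point. Let $g_0$ have the least value, and offer $p(g_0)$.
2. **Descend.** Take $\lceil\ell w^2/\delta^2\rceil+2$ steps.
3. **Fill.** Call $g$ *low* if $\operatorname{val}(g)<\operatorname{val}(g_0)$. Explore the connected component $\mathcal K$ of $g(x)$ among the low labels. Let $g_1\in\mathcal K$ have the least value, and offer $p(g_1)$.
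4. **Descend.** Take steps until one is rejected.

## 4 Convergence guarantee and lower bound

Put $\theta_m=2m/(m+4)$.

**Theorem 4.1 (Subquadratic complexity).** *Under Assumption 3.1 and for all sufficiently small $\varepsilon$, Algorithm 1 returns the same generalized $\varepsilon$-stationary point $x$ at every agent, and $F(x)\le F(x_0)$. Its expected costs are:*

| Resource | Expected cost |
|---|---|
| Projections and evaluations of $f_i,\nabla f_i$, per agent | $O(\varepsilon^{-\theta_m})$ |
| Evaluations of $h_i$ and its proximal map, per agent | $O(\varepsilon^{-\theta_m}\log(1/\varepsilon))$ |
| Rounds, common regularizer | $O(\tau\varepsilon^{-\theta_m})$ |
| Rounds, agent-specific regularizers | $O(\tau\varepsilon^{-\theta_m}\log(1/\varepsilon))$ |

*For $\lambda\ge0$, these bounds multiplied by $1+\lambda$ hold with probability at least $1-e^{-\lambda}$. Messages have $O(\log(n/\varepsilon))$ bits. The constants depend only on $\mathcal M,L_f,L_G,G_h$.*

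**Corollary 4.2 (Horizon-free rate).** *For a common regularizer, run SFD with successively halved tolerances. After $K$ rounds, the latest output is generalized $\varepsilon_K$-stationary with $\mathbb E\varepsilon_K=O(K^{-1/2-2/m})$.*

The corresponding rate of DSPGT is $O(K^{-1/3})$.

For the lower bound, a *protocol* gives each agent a complete description of its own objective, unlimited computation, and shared randomness. Its cost is the worst-case number of transmitted bits.

**Theorem 4.3 (Communication lower bound).** *There are absolute constants $C_0,m_0$ with the following property. Put $\vartheta_m=\theta_m-C_0m^{-2}\log m$. Fix a manifold of dimension $m\ge m_0$ and a network with $n\ge2$ as in Assumption 3.1. Suppose that, on every instance with $h_i=0$ and $L_f=L_G=1$, a protocol gives agent 1 an $\varepsilon$-stationary point with probability at least $3/5$. Then, as $\varepsilon\to0$:*

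1. *It transmits $\Omega(\varepsilon^{-\vartheta_{\lceil m/2\rceil}})$ bits.*
2. *It transmits $\Omega(\varepsilon^{-\vartheta_m})$ bits if $\mathcal M$ is a sphere, or if success also requires $F(x)\le F(x_0)$.*

By Markov's inequality, the theorem also covers guarantees on the expected cost or the expected residual. For messages of logarithmic length, it bounds the number of rounds up to a logarithmic factor.

**Proof outline.** Sampling leaves about $w^{-m/2}$ low labels. After the first descent, the iterate cannot leave their component $\mathcal K$. Filling $\mathcal K$ brings the iterate within $O(w^2)$ of the lowest value it can still reach, so $O(w^2/\delta^2)$ further steps suffice. Appendix A gives the details.

For the lower bound, we build a smooth valley along a random path of duration about $T$, in a region of diameter about $T^{1/2+2/m}$. Every point with a small gradient reveals the end of the path. The valley is a sum of local pieces, and the presence of each piece is encoded jointly by two agents. Locating the end then takes nearly $T$ bits. Appendix B gives the construction.

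## 5 Conclusion and scope

SFD lowers the exponent for projections and communication from $3$ to $2m/(m+4)$. Its gain over the exponent $2$ shrinks as $m$ grows, and Theorem 4.3 shows that this is unavoidable.

The result concerns the dependence on $\varepsilon$ for a fixed manifold. Unlike DSPGT, SFD needs function values, a spanning tree, and inner iterations. Its constants grow rapidly with the dimension, and we make no claim about practical speed. The lower bound requires large $m$ and leaves a gap of $O(m^{-2}\log m)$ in the exponent. On a general manifold without the descent requirement, it gives $2-(16+o(1))/m$ rather than $2-(8+o(1))/m$.

## References

S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

Anonymous. Decentralized dynamic smoothing with partial gradient tracking on compact submanifolds. Submission to ICLR 2027, 2026.

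A. Anshu, S. Ben-David, and S. Kundu. On query-to-communication lifting for adversary bounds. *CCC*, 2021.

arXiv:2612.42959. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization.

Y. Babichenko, S. Dobzinski, and N. Nisan. The communication complexity of local search. *STOC*, 2019.

Y. Babichenko and A. Rubinstein. Communication complexity of Nash equilibrium in potential games. *FOCS*, 2020.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *J. Comput. Syst. Sci.*, 2004.

A. Beck and I. Rosset. A dynamic smoothing technique for a class of nonsmooth optimization problems on manifolds. *SIAM J. Optim.*, 2023.

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

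S. Chen, S. Ma, A. M.-C. So, and T. Zhang. Proximal gradient method for nonsmooth optimization over the Stiefel manifold. *SIAM J. Optim.*, 2020.

M. Göös and T. Pitassi. Communication lower bounds via critical block sensitivity. *SIAM J. Comput.*, 2018.

M. Hirsch. *Differential Topology*. Springer, 1976.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

W. Si, Z. Deng, and W. Huang. A single-loop Riemannian ADMM with $O(\varepsilon^{-2})$ iteration complexity. arXiv:2612.03301, 2026.

S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

L. Wang, L. Bao, and X. Liu. A decentralized proximal gradient tracking algorithm for composite optimization on Riemannian manifolds. *JMLR*, 2025.

Y. Xiong, C. Ouyang, K. You, Y. Shi, and L. Wu. Loopless proximal Riemannian gradient EXTRA for distributed optimization on compact manifolds. arXiv:2603.08367, 2026.

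S. Zhang. Tight bounds for randomized and quantum local search. *SIAM J. Comput.*, 2009.

## A Proofs of the upper bounds

In this appendix, constants depend only on $\mathcal M,L_f,L_G,G_h$.

### A.1 Proof of Lemma 3.3

We use two standard estimates for compact $C^3$ submanifolds. For $x,y\in\mathcal M$ and tangent $d$ with $\|d\|\le\rho_0$,

$$\|\mathcal P_{\mathcal M}(x+d)-x-d\|\le C\|d\|^2,\qquad \|y-x-\mathcal P_x(y-x)\|\le C\|y-x\|^2 .$$

Also $0\le h_i-h_{i,\mu}\le G_h^2\mu/2$. Hence, for $\|d\|\le\rho$ and $\|y-x\|\le\rho$,

$$|F(\mathcal P_{\mathcal M}(x+d))-Q_x(d)|\le C\rho^2,\qquad |F(y)-Q_x(\mathcal P_x(y-x))|\le C\rho^2.\tag{A.1}$$

*Part 3.* One proximal call and one value of $h_i$ give the value and gradient of $h_{i,\mu}$. After averaging, the agents know the value and gradient of the Lipschitz function $Q_x$ to within $O(\delta^2)$. For a common regularizer, only $f_i(x)$, $\nabla f_i(x)$, and the final value need averaging.

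Let $\mathbb B$ be the tangent ball of radius $\rho$, and let $d^\circ$ minimize $Q_x$ on it. Each ellipsoid cut multiplies the volume by at most $e^{-1/(2m+2)}$; for $m=1$ use bisection. After $O(\log(1/\delta))$ cuts, some point $d'$ of $(1-\delta^2)d^\circ+\delta^2\mathbb B$ has therefore been removed. That cut was made at a feasible center $d$ whose approximate gradient has a nonnegative inner product with $d'-d$. Convexity gives

$$Q_x(d)\le Q_x(d')+O(\delta^2)\le\min_{\mathbb B}Q_x+O(\delta^2).$$

The same conclusion holds if an approximate gradient vanishes. Take $\hat d$ to be the feasible center with the least computed value.

*Part 1.* Since $x\in\mathcal M$, we have $\|S_\rho(x)-x\|\le2\|\hat d\|$. The value bound follows from (A.1).

*Part 2.* The hypothesis and (A.1) give $Q_x(0)\le\min_{\|d\|\le\delta}Q_x+C'\delta^2$. A minimizer $d^*$ of $Q_x(d)+2C'\|d\|^2$ on this ball satisfies $\|d^*\|^2\le\delta^2/2$. It is interior, so $\|\nabla Q_x(d^*)\|\le4C'\delta$. Set

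$$y_i=\operatorname{prox}_{\mu h_i}(x+d^*),\qquad z_i=\nabla h_{i,\mu}(x+d^*)\in\partial h_i(y_i).$$

Then $\|y_i-x\|\le\delta+G_h\delta^2$, and $\nabla Q_x(d^*)$ is the residual in Definition 3.2. The pairs coincide when the regularizer is common. ∎

### A.2 Proof of Theorem 4.1

Every accepted offer decreases $F$, and Lemma 3.3(2) certifies the output. It remains to count probes. A ball of radius $3w$ contains $O(1)$ lattice points, so line 1 uses $O(w^{-m/2})$ probes and projections, and line 3 uses $O(|\mathcal K|)$.

*The descents.* Since $\|\mathcal P_{\mathcal M}g(x)-x\|\le w$, Lemma 3.3(1) gives

$$\operatorname{val}(g(x))\le\tilde F(x)+\ell w^2\qquad(x\in\mathcal M).\tag{A.2}$$

After line 1, $\tilde F(x)\le\operatorname{val}(g_0)+3\delta^2$. From the end of line 2 onward, $\tilde F(x)<\operatorname{val}(g_0)-\ell w^2$, so $g(x)$ is low.

A step moves $g(x)$ by at most $2\delta+w\le3w$, and $\|g(p(g_1))-g_1\|\le3w$. Thus $g(x)\in\mathcal K$ throughout line 4, and (A.2) gives $\tilde F(x)\ge\operatorname{val}(g_1)-\ell w^2$. Line 4 starts with $\tilde F(x)\le\operatorname{val}(g_1)+3\delta^2$, so it takes $O(w^2/\delta^2)$ steps.

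*The fill.* The projection of a sample is almost surely unique. By the tubular neighborhood theorem, it lies within $w$ of any given point of $\mathcal M$ with probability at least $cw^m$. One sample therefore evaluates any given label with probability at least $cw^m$. It evaluates only $O(1)$ labels, so it hits any given set of $j$ labels with probability at least $c'jw^m$.

If there are at least $j$ low labels, then line 1 missed the $j$ labels of least value. Hence

$$\Pr(|\mathcal K|\ge j)\le\exp(-c'jw^{m/2}).$$

The expected number of probes is $O(w^{-m/2}+w^2/\delta^2)=O(\delta^{-\theta_m})$, with the stated tail bound. Lemma 3.3(3) completes the proof. ∎

### A.3 Proof of Corollary 4.2

Let $K_j$ be the number of rounds needed to finish all runs down to tolerance $2^{-j}$. The tail bound and Minkowski's inequality give $(\mathbb EK_j^3)^{1/3}\le C\tau2^{j\theta_m}$. Thus

$$\Pr(\varepsilon_K>2^{-j})\le\min\{1,(C\tau2^{j\theta_m}/K)^3\}.$$

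Before the first run ends, use $x_0$, which is generalized $(L_G+G_h)$-stationary. Since $3\theta_m>1$, summing over $j$ with weights $2^{-j}$ gives $\mathbb E\varepsilon_K=O((\tau/K)^{1/\theta_m})$. ∎

## B Proof of the lower bound

### B.1 A communication lemma

Let $\mathcal V$ be a finite ordered set. Alice holds $\alpha\in\mathbb Z_4^{\mathcal V}$ and Bob holds $\beta\in\mathbb Z_4^{\mathcal V}$. Their inputs *encode* the set $\{v:\alpha_v+\beta_v\in\{2,3\}\}$. The next lemma is a form of the theorem of Anshu et al. (2021). We prove it for completeness.

**Lemma B.1.** *Let $(\omega,\omega')$ be an exchangeable pair with finitely many values. Attach to each value a set $z_\omega\subset\mathcal V$ and an answer $a_\omega$. Suppose that $\Pr(a_\omega\ne a_{\omega'})\ge1/2$ and*

$$\Pr(v\in z_{\omega'}\mid\omega)\le\pi\quad\text{whenever }v\notin z_\omega .$$

*A protocol that announces $a_\omega$ with probability at least $3/5$ on every input encoding $z_\omega$ uses $\Omega(1/\pi)$ bits.*

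*Proof.* Let the protocol use $b$ bits, and let $\Pi$ be its transcript, including the public coins. Write $\Pi_z$ for its law on a uniform input encoding $z$. The Hellinger distance $\mathsf h$ is a metric with $\mathsf h^2\le\mathrm{KL}$ and $\mathrm{TV}\le\sqrt2\,\mathsf h$. We claim that every $z$ has weights $q_z(v)\ge0$ of total at most $b$ such that

$$\mathsf h^2(\Pi_z,\Pi_{z\triangle E})\le64\,q_z(E)\qquad(E\subset\mathcal V).\tag{B.1}$$

Draw $W_v=(\alpha_v,\beta_v)$ uniformly subject to encoding $z$. Let $D_v$ consist of an independent uniformly chosen player and that player's entry at $v$. Given $D=(D_v)$, the $W_v$ are independent, and each is uniform on two values. Put $q_z(v)=I(W_v;\Pi\mid D,W_{<v})$. The chain rule and independence give

$$\sum_vq_z(v)\le b,\qquad I(W_E;\Pi\mid D)\le q_z(E).$$

Let $P(W_E)$ be the law of $\Pi$ given $W_E$ and $D_{\mathcal V\setminus E}$. Let $\alpha'_v$ be the other entry that encodes the same bit together with $\beta_v$, and define $\beta'_v$ symmetrically. For $E'\subset E$, let $J_{E'}$ replace $\alpha_v$ by $\alpha'_v$ on $E'$. This map preserves the law of $W_E$. Set

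$$\Delta(E')^2=\mathbb E\,\mathsf h^2\big(P(W_E),P(J_{E'}W_E)\big).$$

Take $E'$ to be the set of $v\in E$ at which $D_v$ reveals Bob's entry. It is a uniform subset of $E$, independent of $(W_E,D_{\mathcal V\setminus E})$. Moreover, $J_{E'}$ preserves the law of $W_E$ given $D$. Comparing both transcript laws with the law of $\Pi$ given $D$ yields $\mathbb E\Delta(E')^2\le4q_z(E)$. Since $\Delta(E)\le\Delta(E')+\Delta(E\setminus E')$, we get $\Delta(E)\le4\sqrt{q_z(E)}$. The same holds for Bob, so

$$\mathbb E\,\mathsf h^2\big(P(\alpha'_E,\beta_E),P(\alpha_E,\beta'_E)\big)\le64\,q_z(E).$$

Given $D_{\mathcal V\setminus E}$, the two players' remaining inputs are independent. Transcript probabilities therefore factor into a function of $\alpha_E$ and a function of $\beta_E$. The last Hellinger distance thus equals the distance between $P(\alpha_E,\beta_E)$ and $P(\alpha'_E,\beta'_E)$; this is the cut-and-paste identity of Bar-Yossef et al. (2004).

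The map $(\alpha_v,\beta_v)\mapsto(\alpha'_v,\beta'_v)$ adds $(1,1)$ to pairs with an even sum and subtracts it from pairs with an odd sum. It is a bijection onto the pairs encoding the opposite bit. Convexity of $\mathsf h^2$ now gives (B.1).

If $a_\omega\ne a_{\omega'}$, then $\mathrm{TV}(\Pi_{z_\omega},\Pi_{z_{\omega'}})\ge1/5$. Comparing both laws with $\Pi_{z_\omega\cup z_{\omega'}}$ shows that

$$q_{z_\omega}(z_{\omega'}\setminus z_\omega)+q_{z_{\omega'}}(z_\omega\setminus z_{\omega'})$$

is at least a positive absolute constant. The expectation of this sum is at most $2b\pi$. ∎

### B.2 A random path

Let $m$ be large and put $L=\lceil5\ln m\rceil$. Let $p$ be the largest integer with

$$m_1:=4p+2+27(2L+1)\le m .$$

Set $k=3p$, $q=\frac12+\frac2k$, and $\sigma=\frac12+\frac{1+q}k$. For large $m$ we have $k\ge12$, $\sigma\le q\le2/3$, and

$$q^L\le m^{-2},\qquad \sigma=\tfrac12+\tfrac2m+O(m^{-2}\log m).\tag{B.2}$$

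Let $t$ be a sufficiently large integer. From now on, $c$, $C$, and the constants in $\asymp$ may depend on $m$ but not on $t$. For $0\le l\le L$ put

$$t_l=\lfloor q^{L-l}t\rfloor,\qquad w_l=2^{t_l},\qquad T_l=w_l^2,$$

and write $w=w_L$ and $T=T_L$. For $1\le l\le L$ put

$$\rho_l=8w_l2^{\lceil2t_{l-1}/k\rceil},\qquad N_l=8\rho_l2^{\lceil2t_l/k\rceil}\asymp T_l^\sigma .$$

Because $\sigma\le q$ and $q^2<1/2$, we have

$$N_l\le CT_{l-1},\qquad N_{l-1}\le w_l,\qquad w_{l-1}\le w_l/2\tag{B.3}$$

whenever these quantities are defined.

Each level $l\ge1$ has two bit registers, initially zero:

- A *door* $d_l$ has $2t_{l-1}$ bits. They are assigned distinct vectors $2^je_i\in\mathbb R^k$ with $8w_l\le2^j<\rho_l$.
- An *address* $a_l$ has $2t_l$ bits. They are assigned distinct vectors $2^je_i$ with $8\rho_l\le2^j<N_l$.

The *position* is the sum of the vectors whose bits equal one. By (B.3), it determines every register.

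To *redraw* a register is to overwrite its bits one at a time with fresh random bits. To *clear* it is to overwrite them with zeros. The program Run$(0)$ redraws $d_1$. For $l\ge1$, Run$(l)$ is:

1. Repeat $T_l/T_{l-1}$ times: redraw $a_l$, clear $d_l$, and call Run$(l-1)$.
2. Redraw $a_l$ and clear $d_l$.
3. If $l<L$, redraw $d_{l+1}$ and then clear $a_l$.

Execute Run$(L)$. Let $\omega$ be the sequence of random bits, and let the answer $a_\omega$ be the final value of $a_L$.

To obtain $\omega'$, choose uniformly one of the $T/T_0$ level-zero runs, called the *cut*. Resample every random bit from the start of that run onward. The pair $(\omega,\omega')$ is exchangeable, and its answers differ with probability $1-1/T$.

### B.3 A valley along the path

We define a function of a time $s\in\mathbb R$ and a point

$$y=(y_1,\dots,y_k,y'_0,\dots,y'_p)\in\mathbb R^{k+p+1}.$$

Positions lie in the first $k$ coordinates. Overwriting a bit with vector $b$ takes time $2\|b\|$, whether or not the bit changes. During this time the position $\gamma(s)$ moves smoothly between its old and new values, with speed at most $1$ and acceleration at most $C/\|b\|$.

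A *layer* of level $l$ is a function $H(s)\chi(s,y)$, where $H\ge0$ is its *depth* and

$$\chi(s,y)=\big(1-\operatorname{dist}(y,K(s))^2/w_l^2\big)_+^2$$

for an axis-parallel box $K(s)$. There are $2L+1$ layers. Each level $l\ge0$ has a *tube*, with depth $H_l$ and box $\{\gamma(s)\}$. Each level $l\ge1$ also has a *room*.

Depths start at zero and are constant unless stated otherwise. While Run$(l)$ itself overwrites bits, $H_l'=2$. A call from level $l$ consists of the following phases, with $\gamma$ fixed except in phase 4.

1. With $H_l'=2$, raise $H_{l-1}$ monotonically from $0$ to $w_{l-1}^2$.
2. Lower $H_l'$ from $2$ to $0$, keeping $H_l'+H_{l-1}'=2$.
3. With $H_{l-1}'=2$, transfer all the depth of tube $l$ to room $l$, whose box is initially $\{\gamma\}$. Then grow this box to $\gamma+([0,\rho_l]^k\times\{0\})$.
4. Execute Run$(l-1)$ with room $l$ fixed.
5. With $H_{l-1}'=2$, transfer the depth of room $l$ monotonically back to tube $l$.
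6. Raise $H_l'$ from $0$ to $2$, keeping $H_l'+H_{l-1}'=2$.
7. With $H_l'=2$, lower $H_{l-1}$ to zero with slope in $[-1/2,0]$.

A transfer keeps the sum of the two depths constant. The transfers and phases 1, 2, and 6 each last $w_l$. The growth lasts $2\rho_l$, and phase 7 lasts $O(\max H_{l-1})$.

At the start, $H_L$ rises monotonically from $0$ to $w^2$ on $[-2w,-1]$ and has slope $2$ on $[-1,1]$. Run$(L)$ begins at $s=1$. After it ends, at the position $\gamma_{\rm end}$, the depth $H_L$ returns to zero in time $w$.

All durations and depths are independent of $\omega$. By (B.3), the duration $\tau_l$ of Run$(l)$ satisfies

$$\tau_0\le CT_0,\qquad \tau_l\le C\,\frac{T_l}{T_{l-1}}(\tau_{l-1}+T_{l-1}).$$

Hence $\tau_l\le CT_l$, and every level-$l$ depth is at most $Cw_l^2$.

We can therefore choose the level-$l$ depths to be $C^{1,1}$ with $|H'|\le Cw_l$ and $|H''|\le C$. While a depth is positive, the faces of its box have speed at most $1$ and acceleration at most $C/w_l$. The squared distance to $\prod_i[\underline k_i,\overline k_i]$ equals $\sum_i\big((y_i-\overline k_i)_+^2+(\underline k_i-y_i)_+^2\big)$, so every level-$l$ layer $\phi$ satisfies

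$$|\phi|\le Cw_l^2,\qquad\|\nabla\phi\|\le Cw_l,\qquad\operatorname{Lip}(\nabla\phi)\le C.\tag{B.4}$$

Let $\lambda(r)=r^2/2$ for $|r|\le1$ and $\lambda(r)=|r|-1/2$ otherwise. For a vector, let $\lambda$ denote the sum over its coordinates. With a small constant $\eta>0$, define

$$g_\omega(s,y)=\lambda(s)+\eta\lambda(y)-\sum_{\rm layers}H\chi .$$

**Lemma B.2.** *There is $c>0$ such that $\|\nabla g_\omega(s,y)\|<c$ implies $\|y-\gamma_{\rm end}\|\le w$.*

*Proof.* First let $s$ be a time during Run$(L)$. Put $g^0=s-\sum H\chi$, and suppose that $\|\nabla_yg^0\|\le c_0$ for a small constant $c_0$.

Every box with positive depth contains $\gamma(s)$. In each coordinate of $y$, the derivatives of all layers therefore have the same sign. It follows that each layer has $H\|\nabla_y\chi\|\le c_0$. The bound on face speeds also gives $\sum H|\partial_s\chi|\le\sqrt m\,c_0$. Thus

$$\partial_sg^0=1-\sum H'\chi+O(c_0).\tag{B.5}$$

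Call tube $l$ the *leader* while level $l$ overwrites bits and in phases 1, 2, 6, and 7 of its calls. In phases 3 and 5, the leader is tube $l-1$. A leader of level $j$ has depth at least $w_j^2$. With $r=\|y-\gamma(s)\|$, its profile therefore satisfies $4r\sqrt\chi\le c_0$. This leaves two cases.

*Case 1: $r\le c_0$.* Every layer of level $i$ with positive depth has $1-\chi\le2c_0^2/w_i^2$. At all times $\sum H'\ge3/2$. Hence $\sum H'\chi\ge3/2-Cc_0^2$.

*Case 2: $r>w_j/2$, and the leader has $\chi\le c_0^2$.* In phases 1, 2, 6, and 7, the smaller tube vanishes at $y$ by (B.3). The transfer in phase 3 contributes zero to $\sum H'\chi$. The transfer in phase 5 contributes at most zero, because the profile of the room dominates that of tube $l$. Hence $\sum H'\chi\le2c_0^2$.

For small $c_0$, (B.5) gives $|\partial_sg^0|\ge1/4$ in both cases. So $\|\nabla g^0\|\ge c_0$ throughout the run. Choosing $\eta\le c_0/(2\sqrt m)$ gives $\|\nabla g_\omega\|\ge c_0/2$ there.

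For $s\le1$, only tube $L$ is present, and it is centered at zero. If $\|y\|_\infty\ge1$, then $\|\nabla_yg_\omega\|\ge\eta$. Otherwise $\partial_sg_\omega\le-1/2$. After the run, $\partial_sg_\omega=1$ whenever $\|y-\gamma_{\rm end}\|>w$. ∎

**Lemma B.3.** *There are a finite family $(\phi_v)_{v\in\mathcal V}$, independent of $\omega$, and sets $z_\omega\subset\mathcal V$ with $\sum H\chi=\sum_{v\in z_\omega}\phi_v$, such that:*

1. *The family has $27(2L+1)$ color classes, each with a level $l$. Members of one class satisfy (B.4) and have supports at mutual distance at least $w_l$.*
2. *If $v\notin z_\omega$, then $\Pr(v\in z_{\omega'}\mid\omega)\le(T_0+2L)/T$.*

*Proof.* Cut each level-$l$ layer into pieces by a smooth partition of unity in $s$, at scale $w_l$, subordinate to the windows $[(j-1)w_l,(j+1)w_l]$. Discard zero pieces. A window meets only one interval of positive depth, and at most two bit operations within that interval.

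We give each piece an anchor and a shape.

- For a room, the *anchor* is the position just before the call. It lies in $8\rho_l\mathbb Z^k$. The shape is trivial.
- For a tube, consider the first time in the window at which its interval of positive depth has begun. The *anchor* is the position after the last bit operation completed by then. It lies in $8w_l\mathbb Z^k$. The *shape* records the changes, in $\{-1,0,1\}$, made by the at most two operations.

A piece is determined by its layer, window, shape, and anchor. Let $\mathcal V$ consist of all such tuples that occur for some $\omega$. Color them by layer, shape, and $j\bmod3$.

Different windows of one color are at least $w_l$ apart. In a single window, pieces of one color are translates by the anchor lattice. Their supports are separated because tubes have radius $w_l$ and speed at most $1$, and room boxes have side at most $\rho_l$. This proves part 1.

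For part 2, fix $\omega$ and $v\notin z_\omega$, of level $l$. The layer and window of $v$ determine an instant at which the anchor is read. This instant belongs to a level-$l$ run, possibly as an endpoint, and lies outside the calls of that run.

If $l=0$, the cut is that same run with probability $T_0/T$. Exclude this event. A cut after the instant leaves the piece unchanged, so then $v\notin z_{\omega'}$.

Otherwise, let $j\ge\max\{l,1\}$ be the least level whose run in progress at the instant contains the cut. The cut lies in a completed call of this run. There are two possibilities.

- The redraw of $a_j$ immediately after that call is not yet complete. This identifies the call, so it has probability at most $T_{j-1}/T$. Given $\omega$ and the cut, $d_j$ is uniform on $T_{j-1}$ values.
- That redraw is complete. This has probability at most $T_j/T$. Given $\omega$ and the cut, either $a_j$ is uniform on $T_j$ values, or its final clearing has begun and $d_{j+1}$ is uniform on $T_j$ values.

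The anchor determines all registers. Each possibility therefore contributes at most $1/T$ to the probability that $v\in z_{\omega'}$. Summing over $j$ proves part 2. ∎

### B.4 Coiling the time axis

Put $N=2N_L$, and choose $S\asymp T$ so that all layers are supported in

$$\Omega_0=\{-N\le s\le S-N,\ |y_j|\le N,\ |y'_j|\le w\}.$$

Let $\Omega=\{-2N\le s\le S,\ |y_j|\le2N,\ |y'_j|\le2w\}$. For a large constant $C_1$, set

$$R=C_1N\asymp T^\sigma,\qquad\kappa=w^2/R^2 .$$

Since $\sigma\le2/3$, we have $\kappa w\to\infty$ as $t\to\infty$.

Define $\zeta$ by $\zeta(0)=0$ and the following derivative: $\zeta'=1$ up to $s=R$, then $\zeta'$ decreases linearly to $R/S$ at $s=2R$, and afterwards it is constant. Then $|\zeta|\le3R$ on $\Omega$. Let $\nu=c_2R/w$ for a small constant $c_2$. Define $\Gamma:\Omega\to\mathbb C^{p+1}\times\mathbb R^{k-p}=\mathbb R^{4p+2}$ by

$$\Gamma_0=e^{\mathrm is/R}\big(\zeta(s)+(\mathrm i-1)y'_0\big),\qquad \Gamma_j=e^{\mathrm is/(R\nu^j)}\big(\zeta(s)+y_j+\mathrm iy'_j\big)\quad(1\le j\le p),$$

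and $\Gamma_j=y_j$ for $p<j\le k$.

**Lemma B.4.** *The map $\Gamma$ is injective, with $\|D\Gamma\|,\|(D\Gamma)^{-1}\|\le C$ and $\operatorname{Lip}(D\Gamma)\le C/R$.*

*Proof.* The Jacobian is block triangular. The block $(s,y'_0)\mapsto\Gamma_0$ has determinant $\zeta'+(\zeta-2y'_0)/R\ge1/2$, and the other diagonal blocks are isometries. The derivative bounds follow, with constants independent of $C_1\ge16$.

Since $\Omega$ is convex, distinct points within distance $c_1R$ have distinct images, for some $c_1\in(0,1)$ independent of $C_1$. Choose $C_1$ so large that the $y$-section of $\Omega$ has diameter at most $c_1R/8$.

Suppose that two points with times $s,\tilde s$ have the same image. Comparing $|\Gamma_0|$ shows that $|\zeta(s)|$ and $|\zeta(\tilde s)|$ differ by $O(w)$. If one time is at most $c_1R/8$, then $|s-\tilde s|\le c_1R/2$, and the points coincide.

Otherwise, all the bracketed factors have argument $O(w/R)$. For $0\le j\le p$, the number $\Delta_j=|s-\tilde s|/(R\nu^j)$ is then within $Cw/R$ of $2\pi\mathbb Z$. We have $\Delta_p\le1$, because

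$$R\nu^p\asymp T^{1/2+(p+1)(1+q)/(3p)}\gg T .$$

If $\Delta_j\le1$, then $\Delta_j\le Cw/R$, and so $\Delta_{j-1}\le Cc_2\le1$. Descending induction gives $|s-\tilde s|\le Cw$. Again the points coincide. ∎

Let $\psi$ be a product of smooth unimodal cutoffs at scale at least $w$, equal to $1$ on $\Omega_0$ and supported in the interior of $\Omega$. Put $b=\kappa\|\Gamma\|^2$, and choose $C_2$ with $\lambda(s)+\eta\lambda(y)\le C_2w^2$ on $\Omega$. Define

$$G_\omega\circ\Gamma=(1-\psi)\,b+\psi\,(g_\omega-C_2w^2),$$

and set $G_\omega(x)=\kappa\|x\|^2$ outside $\Gamma(\Omega)$. Transporting the pieces through $\Gamma$, we have

$$G_\omega(x)=\kappa\|x\|^2+P_0(x)-\sum_{v\in z_\omega}\phi_v(x).$$

Here $P_0$ is independent of $\omega$, is supported in $\{\|x\|\le CR\}$, and satisfies (B.4) with $l=L$.

**Lemma B.5.** *There is $c>0$ such that a fixed decoding rule recovers $a_\omega$ from any $x$ with $\|\nabla G_\omega(x)\|<c$.*

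*Proof.* The image of $\Omega_0$ contains a ball of radius $cw$ about zero. Outside $\Gamma(\Omega)$, the gradient therefore has norm at least $c\kappa w$.

On $\Omega\setminus\Omega_0$ all layers vanish, and $b\ge g_\omega-C_2w^2$. In any direction along which $\psi$ does not increase, the derivative of $G_\omega\circ\Gamma$ is thus at least the smaller of the derivatives of $b$ and $g_\omega$.

- For $s\ge4N$, use $\partial_s$. Here $\partial_sg_\omega=1$ and $\partial_sb\ge\kappa\zeta\zeta'\ge4\kappa NR/S\ge c$.
- For $s\le4N$, use the radial direction of $(s,y)$. Here $b/\kappa$ is a fixed positive definite quadratic form, and $\|(s,y)\|\ge w$. Both radial derivatives are at least $c$.

A point with a small gradient therefore lies in $\Gamma(\Omega_0)$. By Lemma B.2, its $y$-coordinate is within $w$ of $\gamma_{\rm end}$. Different final addresses give positions at least $8w$ apart. ∎

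### B.5 Splitting the objective between two agents

Add one real coordinate $u_e$ for each color $e$, so that $(x,u)\in\mathbb R^{m_1}$.

**Proposition B.6.** *Fix $\varrho>0$. There are functions $P_1$, depending only on $\alpha$, and $P_2$, depending only on $\beta$, with the following properties. The constants may depend on $\varrho$.*

1. *Their $C^{1,1}$ norms are at most $C$, and $|P_1|+|P_2|\le\kappa\varrho^2/2$.*
2. *They vanish for $\|x\|\ge\varrho$, and $\partial_{u_e}P_i=0$ for $|u_e|\ge\varrho$.*
3. *If $(\alpha,\beta)$ encodes $z_\omega$, then $a_\omega$ can be decoded from any point at which $\kappa\|(x,u)\|^2+P_1+P_2$ has gradient norm below $c/R$.*

*Proof.* We work at the original scale and rescale at the end. Write $w_e=w_l$ for a color $e$ of level $l$.

By Lemmas B.3 and B.4, there are cutoffs $\iota_v$ with values in $[0,1]$ that equal $1$ near $\operatorname{supp}\phi_v$ and have disjoint supports within each color. Their first and second derivatives are $O(w_e^{-1})$ and $O(w_e^{-2})$. Let $\xi(x)$ be a radially nonincreasing cutoff at scale $R$, equal to $1$ near $\Gamma(\Omega)$.

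Fix smooth compactly supported functions $\varphi,\varphi_0:\mathbb R\to[0,1]$. Let $\varphi=1$ on $[-4,4]$ with $|\varphi'|\le1/6$. Let $\varphi_0=1$ on $[-1/4,1/4]$ with support in $(-1/2,1/2)$. Regard $\alpha_v$ as an element of $\{0,1,2,3\}$, and put

$$U_e=u_e-w_e\,\varphi(u_e/w_e)\sum_{v\text{ of color }e}\alpha_v\iota_v(x).$$

Since $\partial U_e/\partial u_e\in[1/2,3/2]$, the map $(x,u)\mapsto(x,U)$ is a uniformly bi-Lipschitz change of coordinates. For a large constant $\Lambda$, Alice and Bob form

$$A=\kappa\|x\|^2+P_0(x)+\sum_e\Big[\kappa U_e^2-\Lambda w^2\xi(x)\Big(1-\frac{U_e^2}{100w^2}\Big)_+^2\Big],$$

$$B=-\sum_e\sum_{v\text{ of color }e}\phi_v(x)\sum_{j=0}^3\mathbf 1\big[j+\beta_v\bmod4\in\{2,3\}\big]\,\varphi_0(u_e/w_e-j).$$

The function $B$ satisfies (B.4) with $l=L$, because supports within a color are disjoint. So does $A-\kappa\|(x,u)\|^2$. Indeed, $\nabla^2U_e=O(1/w_e)$ is supported where $|U_e|\le Cw_e$, and there the derivative of the bracket in $U_e$ is $O(w_e)$.

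We now examine $A+B$ in the coordinates $(x,U)$.

*Suppose $\xi(x)<1$.* Then $P_0$ and $B$ vanish nearby, and the radial derivative in $x$ is at least $2\kappa\|x\|\ge1$.

*Suppose $\xi(x)=1$ and $|U_e|\ge w_e/4$ for some $e$.* The derivative $\partial_{U_e}B$ is $O(w_e)$ and vanishes unless $|U_e|\le4w_e$. On the other hand, $|\partial_{U_e}A|\ge\Lambda|U_e|/50$ for $|U_e|\le5w$, and $|\partial_{U_e}A|\ge10\kappa w$ beyond that range. For large $\Lambda$, it follows that $|\partial_{U_e}(A+B)|\ge1$.

*Suppose $\xi(x)=1$ and $|U_e|<w_e/4$ for all $e$.* Then $|u_e|\le4w_e$, so $|u_e/w_e-\alpha_v|<1/4$ on the support of $\phi_v$. Hence $B=-\sum_{v\in z_\omega}\phi_v$ nearby, and the gradient of $A+B$ in $x$ is $\nabla G_\omega(x)$.

By Lemma B.5, every point with $\|\nabla(A+B)\|<c$ reveals $a_\omega$.

Finally, apply the scaling $P\mapsto(C_3R)^{-2}P(C_3R\,\cdot)$ to $A-\kappa\|(x,u)\|^2$ and to $B$. It preserves Lipschitz constants of gradients. Since $w^2=\kappa R^2$, a large constant $C_3$ gives all three properties. ∎

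### B.6 Proof of Theorem 4.3

A compact $C^3$ manifold has a compatible smooth structure and admits a Morse function $b_0$ (Hirsch, 1976). Near each of its finitely many critical points, there are coordinates in which $b_0$ is a constant plus a signed sum of squares. Choose $\varrho$ so that these charts are disjoint and contain $[-3\varrho,3\varrho]^m$.

At every critical point, at least $\lceil m/2\rceil$ squares have the same sign. For part 1, carry out Sections B.2–B.5 with $\lceil m/2\rceil$ in place of $m$. On a sphere, use the height function. All $m$ signs then agree at both critical points, so we use $m$ itself.

In each chart, choose $m_1$ coordinates with a common sign $\pm$ and call them $(x,u)$. Let $\Xi$ be a product of cutoffs, one for each coordinate not in $x$. Each factor equals $1$ on $[-\varrho,\varrho]$, vanishes outside $[-2\varrho,2\varrho]$, and has derivative at most $2/\varrho$ in absolute value. Summing over the charts, set

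$$f_1=\kappa b_0+\sum\pm\,\Xi P_1,\qquad f_2=\sum\pm\,\Xi P_2,\qquad f_i=0\quad(i>2).$$

Away from the critical points of $b_0$ and outside these charts, the gradient of $f_1+f_2$ has norm at least $c\kappa$. In a chart, suppose that some coordinate not in $x$ has absolute value at least $\varrho$. By Proposition B.6(1)–(2), the corresponding partial derivative has absolute value at least $2\kappa\varrho-\kappa\varrho$. At all remaining points, $\Xi=1$ and Proposition B.6(3) applies. Since $\kappa R\to\infty$, every point with gradient norm below $c/R$ reveals $a_\omega$.

Under the descent requirement, choose $b_0$ with a unique global minimum at $x_0$. Modify only the chart at $x_0$, using dimension $m$. Take $\varrho^2$ smaller than the gap to the next critical value. Any additional point with gradient norm below $c/R$ is then close to another critical point, and its objective value exceeds that at $x_0$. Every successful output again reveals $a_\omega$.

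Extend the $f_i$ to $\mathbb R^D$ by composing with $\mathcal P_{\mathcal M}$, which is $C^2$ near $\mathcal M$, and multiplying by a fixed cutoff. Divide by a constant to obtain $L_f=L_G=1$. These are admissible instances for all $\alpha,\beta$. When $(\alpha,\beta)$ encodes $z_\omega$, a successful output reveals $a_\omega$ provided that $\varepsilon<c/R$, where $c$ now also depends on $\mathcal M$ and $n$. Given a small $\varepsilon$, take the largest $t$ with this property, so that $T^\sigma\asymp1/\varepsilon$.

Alice simulates agent 1, and Bob simulates all other agents. At the end, Alice announces the decoded address using $2t$ further bits. Lemmas B.1 and B.3 show that the original protocol transmits

$$\Omega(T/T_0)-2t=\Omega\big(T^{1-q^L}\big)=\Omega\big(\varepsilon^{-(1-q^L)/\sigma}\big)$$

bits. By (B.2),

$$\frac{1-q^L}{\sigma}\ge\frac{2m}{m+4}-C_0\frac{\log m}{m^2},$$

with $\lceil m/2\rceil$ in place of $m$ for part 1. ∎
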